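\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{conditionH}{Condition (H)}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tp}{\theta^\dagger}
\newcommand{\est}{\hat\theta_n}
\newcommand{\pto}{\xrightarrow{\,\mathbb{P}\,}}
\newcommand{\dto}{\xrightarrow{\,d\,}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Consistency and Asymptotic Normality\\ for Highly Degenerate Diffusion Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit parameter estimation for ergodic Stochastic Differential Equations (SDEs) in which the noise reaches the smoothest coordinates only after two integrations. Iguchi, Beskos and Graham introduced a contrast estimator for these models and proved that, for high-frequency complete observations, it is consistent and asymptotically normal, with four different rates. We give a short, self-contained proof of both results. One triangular factorisation of the covariance separates the rough drift from the rest of the contrast and yields the limit variance. Consistency is obtained without preliminary convergence rates. Asymptotic normality then follows from an exact quadratic identity, with no block-by-block analysis of a Hessian.
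\end{abstract}

\section{Introduction}
This work concerns the asymptotic theory of estimation for hypo-elliptic diffusions. In such models the Brownian motion drives only some of the coordinates, and the others receive noise through the drift. Different coordinates therefore fluctuate on different scales over a short time step, and different parameters are estimated at different rates. Keeping these scales apart accounts for much of the length of the existing proofs. Our purpose is to show that most of this work can be avoided.

\subsection{The Class of Diffusion Models}
We consider the \emph{highly degenerate} class of Iguchi, Beskos and Graham \cite{IBG}. The state $X=(X^0,X^1,X^2)$ takes values in $\R^N=\R^{N_0}\times\R^{N_1}\times\R^{N_2}$ and solves
\begin{equation}\tag{Hypo-II}\label{eq:model}
\begin{aligned}
dX^0_t&=b_0(X_t,\beta_0)\,dt+V(X_t,\sigma)\,dB_t,\\
dX^1_t&=b_1(X_t,\beta_1)\,dt,\\
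dX^2_t&=b_2(X^1_t,X^2_t,\beta_2)\,dt,
\end{aligned}
\end{equation}
where $B$ is a $d$-dimensional $(\mathcal F_t)$-Brownian motion. The parameter $\theta=(\beta_0,\beta_1,\beta_2,\sigma)$ ranges over a product $\Theta$ of four compact Euclidean sets, and its true value $\tp$ is an interior point. Each block is numbered by its distance from the noise, so our blocks $0,1,2$ are those called $R,S_2,S_1$ in \cite{IBG}. The leading application is the Markovian form of the generalised Langevin equation, where $X^2$ is a position, $X^1$ a momentum and $X^0$ a memory variable.

The data are $X_{t_0},\dots,X_{t_n}$, with $t_i=i\Delta$ and $\Delta=\Delta_n$. All limits are taken as
\begin{equation}\label{eq:regime}
n\to\infty,\qquad \Delta\to0,\qquad n\Delta\to\infty .
\end{equation}

\subsection{Related Works and Objectives}
Gaussian contrasts for elliptic diffusions are treated in \cite{Kessler}. For models with one smooth block, contrast estimators were developed in \cite{DS,GY20,IBG22}, and adaptive estimators were analysed through quasi-likelihood theory in \cite{GY24,UYY}. For class \eqref{eq:model}, consistency and asymptotic normality are Theorems 1 and 2 of \cite{IBG}. Higher-order contrasts allowing larger steps were later constructed in \cite{IB}.

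The proof in \cite{IBG}, which builds on \cite{IBG22}, proceeds through fourteen lemmas. It shows that the estimator of $\beta_2$ is consistent and then, by expanding the score, that its error is $o_P(\Delta^{3/2})$. With this rate it shows that the estimator of $\beta_1$ is consistent, and then that its error is $o_P(\Delta^{1/2})$. Both rates are used to treat $\sigma$ and $\beta_0$. Finally, the limits of the Hessian and of the score covariance are computed block by block.

We prove the same two theorems with one algebraic proposition and four lemmas. The simplifications are as follows.
\begin{itemize}
\item[(i)] A triangular factorisation replaces the blockwise inversion of the covariance. It shows that $\beta_0$ enters the contrast only through the Euler term of the rough block. Hence $\beta_0$ is estimated consistently whatever the other estimates do.
\item[(ii)] One comparison of the contrast at the estimator and at the truth gives consistency for $\beta_1$, $\beta_2$ and $\sigma$. No preliminary rate is needed, and the information matrix may be singular at this stage.
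\item[(iii)] After rescaling the parameter, we write the contrast \emph{exactly} as a quadratic expression with continuously varying coefficients, on a fixed neighbourhood of $\tp$. Consistency alone is then enough to reach the limit law.
\item[(iv)] Uniformity in $\theta$ is derived from smoothness in the state, so the shape of $\Theta$ plays no role.
\end{itemize}

Several ingredients have precedents. The factorisation is a matrix form of the Legendre orthogonalisation of iterated Brownian integrals \cite{FLO,Habermann}. The separation of $\beta_0$ appears, up to a remainder, in Appendix A of \cite{IBG}, and a split into `rough' and `smooth given rough' terms is used for second-order SDEs in \cite{PSD}. Lemma \ref{lem:step} and Lemma \ref{lem:unif}(a) are of a standard type \cite{Kessler,GY20}. Lemma \ref{lem:unif}(b) uses the integration by parts behind the Koksma--Hlawka inequality \cite{AD}. Lemma \ref{lem:cross} is a covering argument familiar from least squares \cite{vdG}, based on the Kolmogorov--Tikhomirov approximation of smooth functions \cite[Section 2.7]{vdVW}. The final completion of the square follows the proof of \cite[Theorem 5.23]{vdV}.

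We prove all of these ingredients in the form required. Beyond elementary analysis, we rely only on It\^o calculus, the Burkholder--Davis--Gundy (BDG) inequality and the martingale central limit theorem.

Section \ref{sec:hypo} states the hypo-ellipticity condition, and Section \ref{sec:scheme} describes the discretisation and its algebraic structure. Section \ref{sec:main} contains the theorems and Section \ref{sec:end} concludes. The proofs are in the Appendix.

\medskip\noindent\textbf{Notation.}
Probabilities and expectations are taken under $\tp$. The blocks of $z\in\R^N$ are $z^0,z^1,z^2$, and $\partial_yf$ is the Jacobian of $f$ in the variable $y$. We usually omit the arguments $(x,\theta)$ and write $f^\dagger=f(\cdot,\tp)$. The generator of \eqref{eq:model} under $\theta$, applied coordinatewise, is
\[
\cL f=\sum_{k=0}^2(\partial_{x^k}f)\,b_k+\tfrac12\tr\bigl(VV^\top\partial^2_{x^0}f\bigr).
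\]
The positive constants $c,C,q$ do not depend on $n,i,x,\theta$ and may change between lines.

\section{Hypo-Elliptic SDEs}\label{sec:hypo}
Let $V_j=(Ve_j,0,0)$, $1\le j\le d$, be the noise vector fields on $\R^N$, and let $\tilde V_0=(b_0,b_1,b_2)-\frac12\sum_j(\partial_xV_j)V_j$ be the Stratonovich drift. With the Lie bracket $[Y,Z]=(\partial_xZ)Y-(\partial_xY)Z$, set $Z_{0,j}=V_j$ and $Z_{l+1,j}=[\tilde V_0,Z_{l,j}]$. The three inequalities in Condition (H)-II of \cite{IBG} can be written together as follows.

\begin{conditionH}
For $k=0,1,2$, every $(x,\theta)\in\R^N\times\Theta$, and every $z\in\R^N$ whose blocks of index greater than $k$ vanish,
\[
\sum_{l=0}^k\sum_{j=1}^d\langle Z_{l,j}(x,\theta),z\rangle^2\ge c\,|z|^2 .
\]
\end{conditionH}

\noindent The passage of noise from one block to the next is described by the matrices
\[
A_1=\partial_{x^0}b_1,\quad A_2=\partial_{x^1}b_2,\qquad
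W_0=V,\quad W_1=A_1V,\quad W_2=A_2A_1V,\qquad a_k=W_kW_k^\top .
\]

\section{Time-Discretisation of Hypo-Elliptic SDEs}\label{sec:scheme}
The locally Gaussian scheme of \cite{IBG} treats the normalised residual $m_i(\theta)\in\R^N$, with blocks
\[
m_i^k(\theta)=\Delta^{-k-1/2}\Bigl(X^k_{t_i}-X^k_{t_{i-1}}-\sum_{j=0}^k\frac{\Delta^{j+1}}{(j+1)!}\,\cL^jb_k(X_{t_{i-1}},\theta)\Bigr),
\]
as a centred Gaussian vector with covariance $\Sigma(X_{t_{i-1}},\theta)$, where
\[
\Sigma_{kl}=\frac{W_kW_l^\top}{k!\,l!\,(k+l+1)},\qquad 0\le k,l\le2 .
\]
We group the drift terms by their power of $\Delta$ rather than by their block. This gives
\begin{equation}\label{eq:delta}
m_i(\theta)=m_i(\tp)-\delta(X_{t_{i-1}},\theta),\qquad
\delta=\sum_{k=0}^2\Delta^{1/2-k}\bigl(F_k-F_k^\dagger\bigr),
\end{equation}
where the vectors $F_k$, and a companion matrix $U$ with block columns $U_k$, are defined by
\[
[F_0,F_1,F_2]=\begin{bmatrix}b_0&0&0\\[2pt] \frac12\cL b_1&b_1&0\\[2pt] \frac16\cL^2b_2&\frac12\cL b_2&b_2\end{bmatrix},
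\qquad
U=[U_0,U_1,U_2]=\begin{bmatrix}I&0&0\\[2pt] \frac12A_1&I&0\\[2pt] \frac16A_2A_1&\frac12A_2&I\end{bmatrix}.
\]
The same matrix $U$ governs both the covariance and the drift.

\begin{proposition}\label{prop}
Let $(c_0,c_1,c_2)=(1,12,720)$.
\begin{itemize}
\item[(i)] $\Sigma=U\diag(a_0/c_0,\,a_1/c_1,\,a_2/c_2)\,U^\top$.
\item[(ii)] $F_k=U_kb_k+R_k$, where $U_k$ and $R_k$ do not depend on $\beta_0,\dots,\beta_k$. Moreover, $F_1$ and $F_2$ do not depend on $\sigma$.
\item[(iii)] Under (H), $a_k\succeq cI$ for $k=0,1,2$, and $\Sigma\succeq cI$.
\end{itemize}
\end{proposition}

\noindent See Appendix \ref{app:prop} for the proof. By part (iii), the inverse $\Lambda=\Sigma^{-1}$ exists and is bounded.

\section{Parameter Inference for Class (Hypo-II)}\label{sec:main}
\subsection{Contrast Estimator}
The estimator $\est=(\hat\beta_{0,n},\hat\beta_{1,n},\hat\beta_{2,n},\hat\sigma_n)$ is any measurable minimiser over $\Theta$ of
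\[
\ell_n(\theta)=\sum_{i=1}^n\Bigl\{m_i(\theta)^\top\Lambda(X_{t_{i-1}},\theta)\,m_i(\theta)+\log\det\Sigma(X_{t_{i-1}},\theta)\Bigr\}.
\]

\subsection{Asymptotic Results}
We work under the conditions of \cite{IBG}. Here an `$x$-derivative' may have any order, including zero, and `polynomial growth' means a bound $C(1+|x|)^q$ valid for all $\theta\in\Theta$.
\begin{itemize}
\item[(C1)] The coefficients $b_0,b_1,b_2,V$ are smooth in $x$, and each $x$-derivative has polynomial growth.
\item[(C2)] Each of these $x$-derivatives is three times differentiable in $\theta$, with $\theta$-derivatives of polynomial growth.
\item[(C3)] The process is ergodic, with an invariant law $\nu$ having all moments. We use this in the form $T^{-1}\int_0^Tf(X_t)\,dt\pto\nu[f]:=\int f\,d\nu$ as $T\to\infty$, for continuous $f$ of polynomial growth.
\item[(C4)] $\sup_{t\ge0}\E|X_t|^p<\infty$ for every $p\ge1$.
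\item[(C5)] If $b_k(\cdot,\beta_k)=b_k^\dagger$ for $k=0,1,2$ and $a_0(\cdot,\sigma)=a_0^\dagger$, all $\nu$-almost everywhere, then $\theta=\tp$.
\end{itemize}
Since $\Theta$ is a product, (C5) identifies each of the four parameters separately.

\begin{theorem}[Consistency]\label{thm:cons}
Under (H), (C1)--(C5) and \eqref{eq:regime}, we have $\est\pto\tp$.
\end{theorem}

Define $\Gamma=\diag(\Gamma^0,\Gamma^1,\Gamma^2,\Gamma^\sigma)$ by the following expressions, evaluated at $\tp$:
\[
\Gamma^k=c_k\,\nu\bigl[(\partial_{\beta_k}b_k)^\top a_k^{-1}\,\partial_{\beta_k}b_k\bigr],
\qquad
\Gamma^\sigma_{jj'}=\tfrac12\,\nu\bigl[\tr\bigl((\partial_{\sigma_j}\Sigma)\Lambda(\partial_{\sigma_{j'}}\Sigma)\Lambda\bigr)\bigr].
\]

\begin{theorem}[Asymptotic Normality]\label{thm:clt}
In the setting of Theorem \ref{thm:cons}, let $\Gamma$ be invertible and $\Delta=o(n^{-1/2})$. Then
\[
\Bigl(\sqrt{n\Delta}\,(\hat\beta_{0,n}-\beta_0^\dagger),\
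\sqrt{\tfrac n\Delta}\,(\hat\beta_{1,n}-\beta_1^\dagger),\
\sqrt{\tfrac n{\Delta^3}}\,(\hat\beta_{2,n}-\beta_2^\dagger),\
\sqrt n\,(\hat\sigma_n-\sigma^\dagger)\Bigr)\dto\mathcal N(0,\Gamma^{-1}).
\]
\end{theorem}

\noindent Both theorems are proved in Appendix \ref{app:main}.

\begin{remark}
Two points left implicit in \cite{IBG} are explicit here. First, the limit law stated there presupposes that $\Gamma$ is invertible. Second, identifiability of $\sigma$ is written there in terms of the diffusion coefficient, and it has to be understood in terms of $a_0=VV^\top$, as in (C5). For example, if $V=\sigma\in[-2,-1]\cup[1,2]$, the values $\sigma=\pm3/2$ give the same law for the data, so no estimator is consistent at both. Without the part of (C5) concerning $\sigma$, our proof still shows that the drift estimators are consistent and that $\hat\sigma_n$ approaches the set $\{\sigma:a_0(\cdot,\sigma)=a_0^\dagger\ \nu\text{-a.e.}\}$.
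\end{remark}

\begin{remark}
The preliminary rates in \cite{IBG} come from inverting the limiting Hessian in $(\beta_1,\beta_2)$. Our proof of Theorem \ref{thm:cons} never differentiates in $\theta$. It uses (C2) only for the continuity in $\theta$ of the $x$-derivatives of the coefficients.
\end{remark}

\section{Conclusions and Future Directions}\label{sec:end}
The limit theory of the locally Gaussian contrast rests on the triangular structure in Proposition \ref{prop}. The term of order $\Delta^{1/2-k}$ in \eqref{eq:delta} involves no drift parameter estimated more slowly than $\beta_k$, so every negative power of $\Delta$ disappears when the parameter is rescaled. Deleting block $2$ throughout gives the corresponding proof for models with one smooth block. It would be interesting to adapt the argument to longer chains and to the higher-order contrasts of \cite{IB}.

\appendix
\section*{Appendix}
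\section{Preliminaries}
\subsection{Notation}
We take $n$ so large that $1/n\le\Delta\le1$, and write $\E_{i-1}=\E[\,\cdot\mid\mathcal F_{t_{i-1}}]$. For random variables indexed by $1\le i\le n$, the notation $Y_i=O_L(r_n)$ means that $\max_i\|Y_i\|_{L^p}\le C_p\,r_n$ for every $p\ge1$.

Let $\cP$ be the class of scalar, vector or matrix functions $f(x,\theta)$ that are smooth in $x$, with every $x$-derivative continuous in $\theta$ and of polynomial growth. It contains the coefficients and is closed under sums, products and $x$-differentiation. By Proposition \ref{prop}(iii), it also contains $a_0^{-1}$, $\Lambda$, $1/\tr\Sigma$ and $\log\det\Sigma$. For $f\in\cP$, the map $\theta\mapsto\nu[f(\cdot,\theta)]$ is continuous by dominated convergence.

Set
\[
\xi_i=m_i(\tp),\qquad \Xi_i=\xi_i\xi_i^\top-\Sigma^\dagger(X_{t_{i-1}}).
\]
We write $P_n$ for the average over $1\le i\le n$, with functions of $x$ evaluated at $X_{t_{i-1}}$. For instance, $P_n[f\xi](\theta)=n^{-1}\sum_if(X_{t_{i-1}},\theta)\,\xi_i$. The assumptions of Theorem \ref{thm:cons} are in force in all lemmas.

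\subsection{Auxiliary Results}
For $f\in\cP$ and fixed $\theta$, It\^o's formula, the BDG inequality and (C4) give, uniformly in $s\in[t_{i-1},t_i]$,
\begin{equation}\label{eq:incr}
f(X_s)-f(X_{t_{i-1}})=O_L(\Delta^{1/2}),\qquad
\E_{i-1}\bigl[f(X_s)-f(X_{t_{i-1}})\bigr]=O_L(\Delta).
\end{equation}

\begin{lemma}\label{lem:step}
There are $\mathcal F_{t_i}$-measurable vectors $\zeta_i,\gamma_i=O_L(1)$ such that $\E_{i-1}\zeta_i=0$, the law of $\gamma_i$ given $\mathcal F_{t_{i-1}}$ is $\mathcal N(0,\Sigma^\dagger(X_{t_{i-1}}))$, and
\[
\xi_i=\zeta_i+O_L(\Delta)=\gamma_i+O_L(\Delta^{1/2}).
\]
Moreover, $\E_{i-1}\xi_i=O_L(\Delta)$ and $\E_{i-1}\Xi_i=O_L(\Delta)$.
\end{lemma}

\begin{proof}
All functions are evaluated at $\tp$. As $b_2$ does not involve $x^0$, the path $X^k$ has a $k$-th time derivative $Y^k$, namely $Y^0=X^0$, $Y^1=b_1(X)$ and $Y^2=\cL b_2(X)$. By It\^o's formula and \eqref{eq:Lb2} below, $dY^k_s=\cL^kb_k(X_s)\,ds+W_k(X_s)\,dB_s$. Taylor's formula for $X^k$, with remainder $\int_{t_{i-1}}^{t_i}\frac{(t_i-s)^k}{k!}\,dY_s^k$, therefore yields
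\[
\xi_i^k=\frac1{\sqrt\Delta}\int_{t_{i-1}}^{t_i}\psi_k(s)W_k(X_s)\,dB_s
+\frac1{\sqrt\Delta}\int_{t_{i-1}}^{t_i}\psi_k(s)\bigl\{\cL^kb_k(X_s)-\cL^kb_k(X_{t_{i-1}})\bigr\}\,ds,
\]
where $\psi_k(s)=(t_i-s)^k/(k!\,\Delta^k)\in[0,1]$. The second term is $O_L(\Delta)$ by \eqref{eq:incr}. Let $\zeta_i^k$ be the first term, and let $\gamma_i^k$ be the same integral with $W_k$ frozen at $X_{t_{i-1}}$. By BDG and \eqref{eq:incr}, both are $O_L(1)$ and they differ by $O_L(\Delta^{1/2})$.

Since $\Delta^{-1}\int_{t_{i-1}}^{t_i}\psi_k\psi_l\,ds=1/(k!\,l!\,(k+l+1))$, the vector $\gamma_i$ has the stated law. It\^o's isometry and the second part of \eqref{eq:incr}, applied to $W_kW_l^\top$, give $\E_{i-1}[\zeta_i\zeta_i^\top]=\Sigma^\dagger(X_{t_{i-1}})+O_L(\Delta)$. The last two claims now follow from $\xi_i=\zeta_i+O_L(\Delta)$.
\end{proof}

\begin{lemma}\label{lem:unif}
Let $f\in\cP$ be scalar, and let $\eta_i$ be a fixed entry of $\xi_i$ or of $\Xi_i$. Then
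\[
\text{(a)}\ \ \sup_{\theta\in\Theta}\bigl|P_n[f]-\nu[f]\bigr|\pto0,
\qquad\qquad
\text{(b)}\ \ \sup_{\theta\in\Theta}\bigl|P_n[f\eta]\bigr|=O_P(n^{-1/2}+\Delta).
\]
The same holds with $\Theta$ replaced by a compact subset, here and in the definition of $\cP$.
\end{lemma}

\begin{proof}
Write $f=wg$ with $w(x)=(1+|x|^2)^q$. Take $q$ so large that $g$ and its $x$-derivatives of order at most $N$ are bounded by $C(1+|x|)^{-N-1}$.

(a) For fixed $\theta$, \eqref{eq:incr} shows that $P_n[f]$ is within $O_P(\Delta^{1/2})$ of the time average over $[0,n\Delta]$, so it converges by (C3). The family $\{g(\cdot,\theta)\}_{\theta}$ is totally bounded in the supremum norm by the Arzel\`a--Ascoli theorem. Since $P_n[w]+\nu[w]=O_P(1)$, the convergence is uniform.

(b) By Lemma \ref{lem:step}, replacing $\eta_i$ with $\bar\eta_i=\eta_i-\E_{i-1}\eta_i$ costs $O_P(\Delta)$, uniformly in $\theta$. Integrating once in each scalar coordinate gives $g(x,\theta)=\int_{\R^N}\mathbf 1_{\{y\le x\}}\,\partial_{y_1}\cdots\partial_{y_N}g(y,\theta)\,dy$, where $y\le x$ is meant coordinatewise. Hence
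\[
\sup_\theta\bigl|P_n[f\bar\eta]\bigr|\le C\int_{\R^N}\Bigl|\frac1n\sum_{i=1}^n\mathbf 1_{\{y\le X_{t_{i-1}}\}}\,w(X_{t_{i-1}})\,\bar\eta_i\Bigr|\,\frac{dy}{(1+|y|)^{N+1}} .
\]
The summands are martingale differences, bounded in $L^2$ uniformly in $y$. The right-hand side thus has expectation at most $Cn^{-1/2}$.
\end{proof}

\section{Proof of Proposition \ref{prop}}\label{app:prop}
(i) Multiplying out, block $(k,l)$ of the product is a scalar multiple of $W_kW_l^\top$. For $(k,l)=(0,0),(1,0),(2,0)$ the scalars are $1,\frac12,\frac16$. For $(k,l)=(1,1),(2,1),(2,2)$ they are
\[
\tfrac14+\tfrac1{12}=\tfrac13,\qquad \tfrac1{12}+\tfrac1{24}=\tfrac18,\qquad \tfrac1{36}+\tfrac1{48}+\tfrac1{720}=\tfrac1{20}.
\]
These are the coefficients that define $\Sigma$.

(ii) Because $b_2$ does not involve $x^0$,
\begin{equation}\label{eq:Lb2}
\cL b_2=A_2b_1+(\partial_{x^2}b_2)\,b_2,\qquad \partial_{x^0}\cL b_2=A_2A_1 .
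\end{equation}
The first identity proves the claims for $F_1$, and those for $F_2$ are immediate. For $F_0$, note that $\beta_0$ enters $\cL$ only through the term $(\partial_{x^0}f)\,b_0$. The functions $b_1$ and $\cL b_2$ are free of $\beta_0$, and their $x^0$-Jacobians are $A_1$ and $A_2A_1$. Thus $F_0-U_0b_0$ is free of $\beta_0$.

(iii) If block $k\in\{1,2\}$ of a vector field $Z$ vanishes identically, then block $k$ of $[\tilde V_0,Z]$ is $-(\partial_xb_k)Z$. Consequently
\[
Z_{0,j}=(W_0e_j,\,0,\,0),\qquad Z_{1,j}=(\ast,\,-W_1e_j,\,0),\qquad Z_{2,j}=(\ast,\,\ast,\,W_2e_j).
\]
Taking $z$ supported on block $k$ in (H) gives $a_k\succeq cI$. Since $1,s,s^2/2$ are linearly independent in $L^2[0,1]$, there is a numerical constant $c'>0$ such that, for all $z\in\R^N$,
\[
z^\top\Sigma z=\int_0^1\Bigl|\sum_{k=0}^2\frac{s^k}{k!}\,W_k^\top z^k\Bigr|^2ds\ge c'\sum_{k=0}^2|W_k^\top z^k|^2\ge c'c\,|z|^2 .
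\]
This proves the proposition. \qed

\section{Proof of Main Results}\label{app:main}
Substituting \eqref{eq:delta} into the contrast gives the identity on which both proofs rest:
\begin{equation}\label{eq:basic}
\frac{\ell_n(\theta)-\ell_n(\tp)}n
=P_n[\delta^\top\Lambda\delta]+P_n[K]-2P_n[\delta^\top\Lambda\xi]+P_n\bigl[\tr\bigl((\Lambda-\Lambda^\dagger)\Xi\bigr)\bigr],
\end{equation}
where
\[
K=\tr(\Lambda\Sigma^\dagger)-N-\log\det(\Lambda\Sigma^\dagger)\in\cP .
\]
The function $K$ is the sum of $\lambda-1-\log\lambda$ over the eigenvalues $\lambda$ of $\Lambda^{1/2}\Sigma^\dagger\Lambda^{1/2}$. Hence $K\ge0$, with equality exactly when $\Sigma=\Sigma^\dagger$.

\subsection{Proof of Theorem \ref{thm:cons} -- Consistency}
Each step ends with the following observation. If $g\in\cP$ is non-negative, then
\begin{equation}\label{eq:ident}
P_n[g](\est)\pto0\quad\Longrightarrow\quad
\operatorname{dist}\bigl(\est,\{\theta\in\Theta:g(\cdot,\theta)=0\ \ \nu\text{-a.e.}\}\bigr)\pto0 .
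\end{equation}
Indeed, Lemma \ref{lem:unif}(a) gives $\nu[g](\est)\pto0$, and $\nu[g]$ is continuous on the compact set $\Theta$.

\subsubsection{Step 1: the rough drift}
By Proposition \ref{prop}(i), $m_i^\top\Lambda m_i=\sum_kc_k\,(r_i^k)^\top a_k^{-1}r_i^k$, where $r_i=U^{-1}m_i$ and in particular $r_i^0=m_i^0$. By Proposition \ref{prop}(ii), $\beta_0$ enters $m_i$ only through $-\Delta^{1/2}U_0b_0$, which $U^{-1}$ maps to $-\Delta^{1/2}(b_0,0,0)$. The matrices $U$, $a_k$ and $\Sigma$ are free of $\beta_0$. With $e=b_0-b_0^\dagger$, it follows that
\[
\ell_n(\theta)=nP_n\bigl[(\xi^0-\Delta^{1/2}e)^\top a_0^{-1}(\xi^0-\Delta^{1/2}e)\bigr]+\text{terms free of }\beta_0 .
\]
Replacing $\hat\beta_{0,n}$ by $\beta_0^\dagger$ in $\est$ cannot decrease $\ell_n$. So at $\theta=\est$, by Lemma \ref{lem:unif}(b),
\[
P_n[e^\top a_0^{-1}e]\le2\Delta^{-1/2}P_n[e^\top a_0^{-1}\xi^0]=O_P\bigl((n\Delta)^{-1/2}+\Delta^{1/2}\bigr)=o_P(1).
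\]
Now \eqref{eq:ident} and (C5) give $\hat\beta_{0,n}\pto\beta_0^\dagger$.

\subsubsection{Step 2: the smooth drifts}
At $\theta=\est$, the left-hand side of \eqref{eq:basic} is non-positive, and the last term is $o_P(1)$ by Lemma \ref{lem:unif}(b). Thus
\begin{equation}\label{eq:ineq}
P_n[\delta^\top\Lambda\delta]+P_n[K]\le2P_n[\delta^\top\Lambda\xi]+o_P(1)\qquad\text{at }\theta=\est .
\end{equation}
As $\Lambda$ is bounded, the Cauchy--Schwarz inequality bounds the cross term by $P_n[\delta^\top\Lambda\delta]^{1/2}\,O_P(1)$. Since $K\ge0$, we obtain
\begin{equation}\label{eq:energy}
P_n[\delta^\top\Lambda\delta](\est)=O_P(1).
\end{equation}
Let $k\in\{1,2\}$. By \eqref{eq:delta}, $|\Delta^{k-1/2}\delta^k-(b_k-b_k^\dagger)|\le C\Delta(1+|x|)^q$. Also $|\delta|^2\le(\tr\Sigma)\,\delta^\top\Lambda\delta$. Therefore
\[
P_n\bigl[\,|b_k-b_k^\dagger|^2/\tr\Sigma\,\bigr](\est)=O_P(\Delta^{2k-1}+\Delta^2)=o_P(1),
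\]
and \eqref{eq:ident} and (C5) give $\hat\beta_{k,n}\pto\beta_k^\dagger$.

\subsubsection{Step 3: the diffusion parameter}
It remains to show that the cross term in \eqref{eq:ineq} tends to zero, although $\delta$ contains negative powers of $\Delta$. This is the content of the next lemma, proved in Appendix \ref{app:cross}.

\begin{lemma}\label{lem:cross}
Let $f_n$ be scalar functions such that $\Delta^{3/2}f_n\in\cP$, with growth bounds independent of $n$. If $\theta_n$ are random points of $\Theta$ with $P_n[f_n^2](\theta_n)=O_P(1)$, then $P_n[f_n\xi](\theta_n)\pto0$.
\end{lemma}

By \eqref{eq:delta}, \eqref{eq:energy} and the bound $|\Lambda\delta|^2\le C\,\delta^\top\Lambda\delta$, the lemma applies to every entry of $\Lambda\delta$ with $\theta_n=\est$. So \eqref{eq:ineq} yields $P_n[K](\est)\pto0$. Since $K=0$ forces $a_0=\Sigma_{00}=a_0^\dagger$, \eqref{eq:ident} and (C5) give $\hat\sigma_n\pto\sigma^\dagger$. \qed

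\subsection{Proof of Theorem \ref{thm:clt} -- Asymptotic Normality}
Introduce the rescaled parameter
\[
u(\theta)=(u^0,u^1,u^2,u^\sigma),\qquad u^k=\Delta^{1/2-k}(\beta_k-\beta_k^\dagger),\qquad u^\sigma=\sigma-\sigma^\dagger .
\]
The vector in Theorem \ref{thm:clt} is $\hat v_n=\sqrt n\,u(\est)$. The following expansion, proved in Appendix \ref{app:quad}, holds along every consistent sequence, regardless of its rate.

\begin{lemma}\label{lem:quad}
Let $\Delta=o(n^{-1/2})$. There are random vectors $S_n\dto\mathcal N(0,\Gamma)$ such that, for any random points $\theta_n\pto\tp$ of $\Theta$ and $v_n=\sqrt n\,u(\theta_n)$, with probability tending to one,
\[
\ell_n(\theta_n)-\ell_n(\tp)=v_n^\top\bigl(\Gamma+o_P(1)\bigr)v_n-2v_n^\top\bigl(S_n+o_P(1)\bigr).
\]
\end{lemma}

By Theorem \ref{thm:cons}, the lemma applies to $\est$. The covariance matrix $\Gamma$ is invertible, hence positive definite, so $\ell_n(\est)\le\ell_n(\tp)$ forces $\hat v_n=O_P(1)$.

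Next put $\tilde v_n=\Gamma^{-1}S_n$ and define $\tilde\theta_n$ by $\sqrt n\,u(\tilde\theta_n)=\tilde v_n$. All four rates diverge, so $\tilde\theta_n\pto\tp$, and $\tilde\theta_n\in\Theta$ with probability tending to one. On that event, applying the lemma to both points and subtracting gives
\[
0\ge\ell_n(\est)-\ell_n(\tilde\theta_n)=(\hat v_n-\tilde v_n)^\top\Gamma\,(\hat v_n-\tilde v_n)+o_P(1).
\]
Hence $\hat v_n=\Gamma^{-1}S_n+o_P(1)\dto\mathcal N(0,\Gamma^{-1})$. \qed

\section{Proof of Technical Results}
\subsection{Proof of Lemma \ref{lem:cross}}\label{app:cross}
By Lemma \ref{lem:step} and the Cauchy--Schwarz inequality, we may replace $\xi_i$ with the martingale differences $\zeta_i$. We approximate $f_n(\cdot,\theta)$ by a few pieces drawn from a fixed finite set, and then take a union bound over that set.

\smallskip\noindent\emph{Approximation.}
Put $r=48N$. Since $\Delta\ge1/n$, we can fix $q\ge r$ such that the $x$-derivatives of $f_n$ of order at most $r$ are bounded by $Cn^{3/2}(1+|x|)^q$. They are then bounded by $Cn^2$ on the cube $Q_n=[-n^{1/(2q)},n^{1/(2q)}]^N$. By (C4) and Markov's inequality, $Q_n$ contains all the observations with probability tending to one.

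Partition $Q_n$ into at most $Cn^{1/8}$ cubic cells of side at most $n^{-3/r}=n^{-1/(16N)}$. On each cell, replace $f_n(\cdot,\theta)$ by its Taylor polynomial of degree $r-1$ about the centre, with coefficients rounded to multiples of $1/n$. The error is at most $C/n$. Call such a polynomial, extended by zero outside its cell, a \emph{piece} of $f_n(\cdot,\theta)$. Each coefficient has at most $Cn^3$ possible values. As $\theta$ varies, the pieces therefore form a deterministic set $\Phi_n$ with at most $Cn^\kappa$ elements, for some constant $\kappa$.

\smallskip\noindent\emph{Union bound.}
For $\phi\in\Phi_n$, write $\phi_i=\phi(X_{t_{i-1}})$ and consider the stopped martingale
\[
M(\phi)=\sum_{i=1}^n\phi_i\,\zeta_i\,\mathbf 1_{\{\phi_1^2+\dots+\phi_i^2\le n^{5/4}\}} .
\]
Its quadratic variation is at most $n^{5/4}\max_i|\zeta_i|^2$, so BDG gives $\E|M(\phi)|^p\le C_p\,n^{5p/8+1}$ for $p\ge2$. For $p>8(\kappa+1)$,
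\[
\mathbb P\Bigl(\max_{\phi\in\Phi_n}|M(\phi)|>n^{3/4}\Bigr)\le C_p\,n^{\kappa+1-p/8}\to0 .
\]
Every piece $\phi$ of $f_n(\cdot,\theta_n)$ satisfies $\sum_i\phi_i^2\le2nP_n[f_n^2](\theta_n)+C$, and this common bound is $O_P(n)$. With probability tending to one, none of the corresponding martingales is stopped. Summing over the cells then gives
\[
\bigl|P_n[f_n\zeta](\theta_n)\bigr|\le\frac{Cn^{1/8}\,n^{3/4}}n+\frac Cn\,P_n\bigl[|\zeta|\bigr]\pto0 ,
\]
as required. \qed

\subsection{Proof of Lemma \ref{lem:quad}}\label{app:quad}
Fix a closed ball $\Theta_*$ centred at $\tp$ and contained in the interior of $\Theta$. We may assume that $\theta_n\in\Theta_*$, and we understand $\cP$ relative to $\Theta_*$.

By (C2), the difference quotients in $\theta$ of the coefficients, and of their first $\theta$-derivatives, converge locally uniformly in $x$ together with all their $x$-derivatives. So the $\theta$-derivatives of order at most two commute with $x$-derivatives and belong to $\cP$. The same then holds for $F_k$, $\Lambda$ and $K$. We shall repeatedly use
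\begin{equation}\label{eq:mvt}
f-f^\dagger=\sum_j(\theta_j-\theta_j^\dagger)\int_0^1\partial_{\theta_j}f\bigl(\cdot,\tp+t(\theta-\tp)\bigr)\,dt ,
\end{equation}
where $j$ runs over the scalar coordinates of $\theta$.

\smallskip\noindent\emph{An exact quadratic identity.}
Apply \eqref{eq:mvt} to $F_k$ and $\Lambda$. Apply Taylor's formula with second-order integral remainder to $K$, which vanishes at $\tp$ together with its gradient. Then substitute $\beta_l-\beta_l^\dagger=\Delta^{l-1/2}u^l$. This gives
\begin{equation}\label{eq:factor}
\delta=\sum_ju_jD_j,\qquad \Lambda-\Lambda^\dagger=\sum_ju_jG_j,\qquad K=\sum_{j,j'}u_ju_{j'}J_{jj'} .
\end{equation}
No negative power of $\Delta$ appears in $D_j$, $G_j$ or $J_{jj'}$. Indeed, by Proposition \ref{prop}(ii), the term $\Delta^{1/2-k}(F_k-F_k^\dagger)$ involves only $\Delta^{l-k}u^l$ for $l\ge k$ and, if $k=0$, also $\Delta^{1/2}u^\sigma$. The functions $\Lambda$ and $K$ are free of $\beta_0$, so they involve only $\Delta^{1/2}u^1$, $\Delta^{3/2}u^2$ and $u^\sigma$.

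Thus $D_j$, $G_j$ and $J_{jj'}$ are polynomials in $\Delta^{1/2}$ with coefficients in $\cP$. For $D_j$ and $G_j$, the first $\theta$-derivatives of these coefficients are also in $\cP$. Inserting \eqref{eq:factor} into \eqref{eq:basic} and writing $v=\sqrt n\,u(\theta)$, we get, for every $\theta\in\Theta_*$,
\[
\ell_n(\theta)-\ell_n(\tp)=v^\top\Gamma_n(\theta)\,v-2v^\top T_n(\theta),
\]
where
\[
\Gamma_n(\theta)_{jj'}=P_n\bigl[D_j^\top\Lambda D_{j'}+J_{jj'}\bigr],\qquad
T_n(\theta)_j=\sqrt n\,P_n\bigl[D_j^\top\Lambda\xi-\tfrac12\tr(G_j\Xi)\bigr].
\]

\smallskip\noindent\emph{The quadratic term.}
Let a circle denote evaluation at $\Delta=0$ and $\theta=\tp$. By Proposition \ref{prop}(ii),
\[
(D_j^\circ,G_j^\circ)=
\begin{cases}
\bigl((U_k\,\partial_{\theta_j}b_k)^\dagger,\ 0\bigr)&\text{if $\theta_j$ is a coordinate of $\beta_k$},\\[2pt]
\bigl(0,\ -(\Lambda(\partial_{\theta_j}\Sigma)\Lambda)^\dagger\bigr)&\text{if $\theta_j$ is a coordinate of $\sigma$}.
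\end{cases}
\]
As a function of $\Lambda$, the function $K$ has zero gradient at $\Lambda^\dagger$ and Hessian $(G,G')\mapsto\tr(G\Sigma^\dagger G'\Sigma^\dagger)$. So $J_{jj'}^\circ=\frac12\tr(G_j^\circ\Sigma^\dagger G_{j'}^\circ\Sigma^\dagger)$. Proposition \ref{prop}(i) gives $U^\top\Lambda U=\diag(c_0a_0^{-1},c_1a_1^{-1},c_2a_2^{-1})$, and therefore
\begin{equation}\label{eq:Gamma}
\nu\Bigl[(D_j^\circ)^\top\Lambda^\dagger D_{j'}^\circ+\tfrac12\tr\bigl(G_j^\circ\Sigma^\dagger G_{j'}^\circ\Sigma^\dagger\bigr)\Bigr]=\Gamma_{jj'} .
\end{equation}
Lemma \ref{lem:unif}(a) and continuity in $\theta$ now yield $\Gamma_n(\theta_n)\pto\Gamma$.

\smallskip\noindent\emph{The linear term.}
Define
\[
S_n=\frac1{\sqrt n}\sum_{i=1}^ns(X_{t_{i-1}},\xi_i),\qquad
s_j(x,z)=(D_j^\circ)^\top\Lambda^\dagger z-\tfrac12\tr\bigl(G_j^\circ(zz^\top-\Sigma^\dagger)\bigr).
\]
By \eqref{eq:mvt}, each of $\Lambda D_j-\Lambda^\dagger D_j^\circ$ and $G_j-G_j^\circ$ is a finite sum of fixed functions in $\cP$, each multiplied by a positive power of $\Delta^{1/2}$ or by a coordinate of $\theta-\tp$. Lemma \ref{lem:unif}(b) gives
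\[
T_n(\theta_n)-S_n=\bigl(\Delta^{1/2}+|\theta_n-\tp|\bigr)\,O_P(1+\sqrt n\,\Delta)=o_P(1).
\]

It remains to find the limit of $S_n$. We use the martingale central limit theorem in the following form (see \cite[Corollary 3.1 and the remarks after it]{HH}, with the Cram\'er--Wold device). Suppose that, for each $n$, the vectors $\chi_{n,i}$ are martingale differences with respect to $(\mathcal F_{t_i})_i$. If $\sum_i\E_{i-1}[\chi_{n,i}\chi_{n,i}^\top]\pto\Gamma$ for a deterministic matrix $\Gamma$, and $\sum_i\E|\chi_{n,i}|^4\to0$, then $\sum_i\chi_{n,i}\dto\mathcal N(0,\Gamma)$.

Take $\chi_{n,i}=n^{-1/2}\{s(X_{t_{i-1}},\xi_i)-\E_{i-1}s(X_{t_{i-1}},\xi_i)\}$. By Lemma \ref{lem:step}, $\E_{i-1}s(X_{t_{i-1}},\xi_i)=O_L(\Delta)$, so
\[
S_n-\sum_{i=1}^n\chi_{n,i}=O_P(\sqrt n\,\Delta)=o_P(1).
\]
The same lemma gives $\sqrt n\,\chi_{n,i}=s(X_{t_{i-1}},\gamma_i)+O_L(\Delta^{1/2})$, and in particular $\sum_i\E|\chi_{n,i}|^4=O(1/n)$.

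For $z\sim\mathcal N(0,\Sigma^\dagger)$, odd moments vanish and $\operatorname{Cov}(z^\top Gz,z^\top G'z)=2\tr(G\Sigma^\dagger G'\Sigma^\dagger)$ for symmetric $G,G'$. Hence $\E_{i-1}[(s_js_{j'})(X_{t_{i-1}},\gamma_i)]$ is the integrand in \eqref{eq:Gamma}, evaluated at $X_{t_{i-1}}$. By Lemma \ref{lem:unif}(a), $\sum_i\E_{i-1}[\chi_{n,i}\chi_{n,i}^\top]\pto\Gamma$. We conclude that $S_n\dto\mathcal N(0,\Gamma)$. \qed

\end{document}
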